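\documentclass[11pt,a4paper]{article}
\usepackage{times,amssymb,amsmath,amsthm,enumerate}

\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\newcommand{\ff}{{\mathbb F}}
\newcommand{\bG}{{\mathbb G}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bQ}{{\mathbb Q}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{Optimal investment when the interest rate changes\\ near the peak of the stock price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We maximize the expected utility $x^p/p$, $0<p<1$, of consumption and terminal wealth when the interest rate changes at the time of the maximum of the stock price, shifted by an independent error $\eps$. The coefficients are bounded, the volatility is bounded away from zero and the rates are non-negative. If $\eps\ge0$, or more generally if its law has a non-decreasing density on $(-\infty,0)$, the value is comparable to $1+\bE|\eps|^{-p/2}$. For a Black--Scholes stock, with a new rate that does not depend on the date of the change, we find the size of the value for every law on $[-T/2,\infty)$, where $T$ is the horizon: early changes are measured by a Herz norm. For constant coefficients and positive delays, we give the exact constant in the explosion of the value and, for atomless laws with finite value, the optimal strategy through a dual BSDE.
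\end{abstract}

\section{Introduction}

Optimal investment with a change of regime at a random time $\tau$ is often studied under the immersion hypothesis, which says that the occurrence of $\tau$ tells nothing about the future noise of the stock. Iftimie, Jeanblanc, Lim and Nguyen \cite{IJLN} solve the power utility problem in this setting, when the quantity that changes is the interest rate. They observe that their method survives without immersion if the Brownian motion acquires a bounded drift in the enlarged filtration.

However, a rate may be moved precisely because the market has turned, or is about to turn. This suggests a question. \emph{How closely can the change of regime follow, or precede, the peak of the stock price before the optimization problem degenerates?} We study it for $\tau=(\rho+\eps)^+$, where $\rho$ is the time of the maximum of the price over $[0,T]$ and $\eps$ is an independent timing error.

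The case $\eps=0$ is that of an honest time. It produces arbitrage (Imkeller \cite{I}), and Fontana, Jeanblanc and Song \cite{FJS} show that arbitrage of the first kind requires trading immediately at such a time. Salmer\'on, Di Nunno and D'Auria \cite[Example 3.24]{SDD} find no log-optimal strategy for the time of the Brownian maximum. A constant delay gives a thin time in the sense of Aksamit, Choulli and Jeanblanc \cite{ACJ}, and Aksamit \cite{A} expresses the additional logarithmic utility after a thin time as an entropy. An error with a density leads to the framework of Jiao and Pham \cite{JP}, who split the problem into a part before $\tau$ and a part after $\tau$. The effect of noise on the value of information about a terminal variable is studied in \cite{PK,CIKN}. We know of no result which says for which laws of $\eps$ the power utility problem has a finite value.

We obtain two-sided estimates, with constants that do not depend on the law of $\eps$. Suppose that the coefficients are bounded and adapted, with non-degenerate volatility and non-negative rates. For any delay, and for any error whose law has a non-decreasing density on $(-\infty,0)$, the value is finite if and only if
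$$\bE|\eps|^{-p/2}<\infty$$
(Theorem \ref{th1}). For general laws, being early and being late are different. We determine the size of the value for every law on $[-T/2,\infty)$, for a Black--Scholes stock and a new rate that does not depend on the date of the change (Theorem \ref{th2}). A delay may have a singular law, whereas an advance must have a density in a Herz space. For constant coefficients and positive delays, we then solve the problem when the law is atomless and the value finite (Theorem \ref{th3}). In the same market, the ratio of the value to $\bE[\eps^{-p/2}]$ has a limit as this moment grows, whatever the shape of the law (Theorem \ref{th4}).

We borrow the splitting at $\tau$ from \cite{JP}, the martingale optimality principle from Hu, Imkeller and M\"uller \cite{HIM}, and the dual variable $\Phi$ with its sublinear generator from \cite{IJLN}. The main work is to control the increasing process that collects the gains made after $\tau$. For short delays, it concentrates on the times at which the price is at its running maximum.

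Sections \ref{setup} and \ref{model} present the random time and the market. The two-sided estimates are proved in Section \ref{size}. Section \ref{dual} treats the dual BSDE, the optimal strategy and short delays.

\section{Set up}\label{setup}

Let $B$ be a Brownian motion on $[0,T]$, with augmented natural filtration $\ff=(\F_t)$. Let $\eps$ be a real random variable with law $\Lambda$, independent of $\F_T$. The stock price satisfies $dS_t=S_t(\nu_tdt+\sigma_tdB_t)$, and we always assume the following.
\begin{itemize}
\item[{\bf (H1)}] $\nu$ and $\sigma$ are $\ff$-predictable, with $|\nu|\le C_0$ and $1/C_0\le\sigma\le C_0$.
\end{itemize}
We define the log-price, its running maximum, the drawdown and the time of the peak by
$$\xi_t:=\ln(S_t/S_0),\quad M_t:=\max_{s\le t}\xi_s,\quad Y_t:=M_t-\xi_t,\quad \rho:=g_T,$$
where $g_t:=\sup\{s\le t:Y_s=0\}$. The regime changes at $\tau:=(\rho+\eps)^+$, which may exceed $T$. We write $\bG=(\G_t)$ for the progressive enlargement of $\ff$ by $\tau$. We work under one of two hypotheses.
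\begin{itemize}
\item[{\bf (H2)}] The restriction of $\Lambda$ to $(-\infty,0)$ has a non-decreasing density, possibly zero. The restriction to $[0,\infty)$ is arbitrary.
\item[{\bf (H2$'$)}] $\nu$ and $\sigma$ are constant, and $\Lambda$ is any law on $[-T/2,\infty)$.
\end{itemize}

\begin{Lemma}\label{semi}
Under (H2) or (H2$'$), $B$ is a $\bG$-semimartingale. If $\eps\ge0$, so is every $\ff$-semimartingale.
\end{Lemma}
\begin{proof}
By Stricker's theorem we may enlarge $\bG$. In particular, we may treat $\{\eps\ge0\}$ and $\{\eps<0\}$ separately. If $\eps\ge0$, then $\tau$ is a stopping time of the progressive enlargement of $\ff\vee\sigma(\eps)$ by the honest time $\rho$, and this enlargement preserves semimartingales \cite[Th\'eor\`eme 5.10]{Je}. If $\eps$ has a density, so has the conditional law of $\rho+\eps$ given $\F_T$, and Jacod's criterion \cite{Ja} applies.

Finally, let $\nu,\sigma$ be constant. Given $(\rho,M_T,\xi_T)$, the process $(M_T-\xi)/\sigma$ consists of two independent three-dimensional Bessel bridges, on $[0,\rho]$ and on $[\rho,T]$ (see \cite{D,Im}). Hence $B$ is a semimartingale in $\ff\vee\sigma(\rho,M_T,\xi_T,\eps)$.
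\end{proof}

By \cite[Lemme 4.4]{Je}, a bounded $\bG$-predictable process has the form
\begin{equation}\label{split}
\psi_t=\psi^0_t\one_{t\le\tau}+\psi^1_t(\tau)\one_{t>\tau},
\end{equation}
where $\psi^0$ and $\psi^1(u)$ are bounded and $\ff$-predictable, with joint measurability in $u$.

\section{Model}\label{model}

The savings account has an interest rate $r$ of the type considered in \cite{IJLN}. The next hypothesis is always in force.
\begin{itemize}
\item[{\bf (H3)}] $r$ has the form \eqref{split}, with $0\le r^0,r^1(u)\le C_0$.
\end{itemize}
The investor holds the fraction $\pi$ of his wealth in the stock and consumes at rate $c=\kappa X$, so that
$$dX_t=X_t\big[(r_t+\pi_t\sigma_t\theta_t-\kappa_t)dt+\pi_t\sigma_tdB_t\big],\qquad \theta:=(\nu-r)/\sigma.$$

\begin{Definition}
A strategy is a $\bG$-predictable pair $(\pi,\kappa)$ such that $\kappa\ge0$, $\int_0^T(\pi_t^2+\kappa_t)dt<\infty$ a.s., and $\pi\sigma$ is $B$-integrable. An $\ff$-strategy is the same object in the filtration $\ff$, for an $\ff$-predictable rate with values in $[0,C_0]$.
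\end{Definition}

Fix $p\in(0,1)$ and put $q:=p/(p-1)$ and $m:=1/(1-p)=1-q$. For the utility $x^p/p$ and initial wealth $x$, the value is $V(x)=x^p\Psi/p$, where
$$\Psi=\Psi(\Lambda):=\sup_{(\pi,\kappa)}\bE\Big[\int_0^Tc_t^pdt+X_T^p\Big],\qquad X_0=1.$$
Since $r\ge0$, we have $\Psi\ge1$. Two reductions will be used repeatedly.

First, \emph{bounded strategies give the same supremum}. Indeed, the wealth of $(\pi\one_{|\pi|\le n},\kappa\wedge n)$ converges to $X$ uniformly in probability, and Fatou's lemma applies.

Second, \emph{one may condition on a mixing variable}. The components \eqref{split} of a bounded strategy define a strategy for every law of $\eps$. Let $\Lambda$ be a mixture of laws $\Lambda_a$, all covered by Lemma \ref{semi}. A stochastic integral computed under $\Lambda$ is then a version of the one computed under $\Lambda_a$, for almost every $a$. This is clear for elementary components, and extends to bounded ones by the monotone class theorem. So the expected utility under $\Lambda$ is the average of the expected utilities under the $\Lambda_a$.

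The letter $C$ denotes positive constants that depend only on $p,T,C_0$ and may change from line to line. We write $a\asymp b$ for $b/C\le a\le Cb$. Fix $L$ such that $|\theta|,|q\theta|\le L$ for every rate with values in $[0,C_0]$. Let $\cQ$ be the set of probabilities on $\F_T$ with density $\E(\int\beta dB)_T$, where $\beta$ is $\ff$-predictable and $|\beta|\le L$.

\begin{Lemma}\label{Fstrat}
Let $X$ be the wealth of an $\ff$-strategy, with $X_0=1$.
\begin{enumerate}[(i)]
\item For $p'\in(0,1)$ there is a constant $C'$, independent of the strategy, such that $e^{-C't}X_t^{p'}$ is a supermartingale and $\bE[\sup_tX_t^{p'}]\le C'$.
\item Let $\vartheta\le T$ be an $\ff$-stopping time, $\alpha\ge0$ be $\F_T$-measurable, and $k\ge0$ be $\F_\vartheta$-measurable. If $\bE^\bQ[\alpha^m|\F_\vartheta]\le k^m$ for all $\bQ\in\cQ$, then
$$\bE\Big[\alpha\Big(\int_\vartheta^Tc_t^pdt+X_T^p\Big)\Big|\F_\vartheta\Big]\le CkX_\vartheta^p.$$
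\end{enumerate}
\end{Lemma}
\begin{proof}
(i) The drift of $X^{p'}$, divided by $X^{p'}$, is $p'(r+\pi\sigma\theta-\kappa)-\frac12p'(1-p')\pi^2\sigma^2$. It is bounded above. The moment bound follows from the maximal inequality for supermartingales, applied with an exponent in $(p',1)$.

(ii) Let $H_t:=\exp(-\int_\vartheta^tr_sds)\E(-\int_\vartheta^\cdot\theta dB)_t$. We have the budget inequality $\bE[\int_\vartheta^TH_tc_tdt+H_TX_T|\F_\vartheta]\le X_\vartheta$. For any weights $\alpha_t\ge0$, H\"older's inequality gives
\begin{equation}\label{holder}
\bE\Big[\int_\vartheta^T\alpha_tc_t^pdt+\alpha_TX_T^p\Big|\F_\vartheta\Big]
\le X_\vartheta^p\,\bE\Big[\int_\vartheta^T\alpha_t^mH_t^qdt+\alpha_T^mH_T^q\Big|\F_\vartheta\Big]^{1-p}.
\end{equation}
Take $\alpha_t=\alpha$, and note that $H_t^q\le C\E(-q\int\theta\one_{(\vartheta,t]}dB)_T$ on $\{t\ge\vartheta\}$.
\end{proof}

\section{Size of the value function}\label{size}

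For $j\ge1$, let $\delta_j:=2^{-j}T$ and $I_j:=[-\delta_j,-\delta_j/2)$. Let $\|\Lambda\|_j$ be the $L^m$ norm of the density of $\Lambda$ on $I_j$, with $\|\Lambda\|_j:=\infty$ if $\Lambda$ is not absolutely continuous on $I_j$. This section proves the next two theorems. In each of them the two sides may be infinite.

\begin{Theorem}\label{th1}
Under (H1), (H2) and (H3),
$$\Psi\asymp\bE\big[(|\eps|\wedge T)^{-p/2}\big].$$
\end{Theorem}

\begin{Theorem}\label{th2}
Assume (H1), (H2$'$), (H3), and that $r^1(u)$ does not depend on $u$. Then
$$\Psi\asymp\int_{[0,\infty)}(s\wedge T)^{-p/2}\Lambda(ds)+\sum_{j\ge1}\delta_j^{p/2}\|\Lambda\|_j.$$
\end{Theorem}

The last sum is the norm of the density in the Herz space $\dot K_m^{p/2,1}$ (see \cite{He}). For instance, a constant delay $\delta\le T$ gives a value of order $\delta^{-p/2}$, and so does an advance that is uniform on an interval of length $\delta$ ending at the peak. Under the hypotheses of Theorem \ref{th2}, an advance whose density is not locally in $L^m$ on $(-\infty,0)$ gives an infinite value, even when all negative moments of $|\eps|$ are finite.

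\subsection{Estimates on the time of the peak}

Under $\bQ\in\cQ$, the process $\xi$ has volatility $\sigma$ and bounded drift. Let $O_{t,h}$ be its oscillation on $[t,t+h]\subset[0,T]$. The exponential martingale inequality gives, for every $a>0$,
\begin{equation}\label{osc}
\bE^\bQ\big[\exp(aO_{t,h}/\sqrt h)\,\big|\F_t\big]\le C_a.
\end{equation}
We shall also use a pathwise fact:
\begin{equation}\label{path}
\text{if $t\le v\le v'\le t+h$ and $Y_v=0$, then }Y_t\vee Y_{v'}\le O_{t,h}.
\end{equation}

\begin{Lemma}\label{est}
The following hold for every $\bQ\in\cQ$.
\begin{enumerate}[(i)]
\item For any $\ff$-stopping time $\vartheta\le T$, $\bQ(\rho\le\vartheta|\F_\vartheta)\le C\chi(\vartheta,Y_\vartheta)$, where $\chi(t,y):=1\wedge(y/\sqrt{T-t})$ and $\chi(T,\cdot):=1$.
\item For $h>0$, $\bE^\bQ[\int_t^Te^{-Y_u/h}du|\F_t]\le Ch\sqrt{T-t}$.
\item For $a\ge0$, $h>0$ and $t+h<T$,
$$\bQ\big(t<\rho\le t+h,\ O_{t,h}\ge a\sqrt h\,\big|\F_t\big)\le Ce^{-a}\sqrt{\frac h{T-t-h}}\;e^{-Y_t/\sqrt h}.$$
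\item If $\sigma$ is constant, then on $(u,T]$
$$\bQ(\rho\in dv|\F_u)\le C\frac{e^{-Y_u/\sqrt{v-u}}}{\sqrt{(v-u)(T-v)}}\,dv.$$
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) Let $D$ be an It\^o process on $[0,1]$ with bounded drift, volatility in $[1/C_0,C_0]$ and $D_0\in(0,1)$. Let $\zeta$ be the minimum of $1$ and its exit time from $(0,1)$. For $\lambda$ large, $1-e^{-\lambda D}$ has drift at most $-1/C$ before $\zeta$. Hence
$$(1-e^{-\lambda})\bQ(D_\zeta=1)+\bE^\bQ[\zeta]/C\le\lambda D_0.$$
If $D$ stays positive, then $D_\zeta=1$ or $\zeta=1$. Applying this to $D+\eta$ and letting $\eta\downarrow0$, we obtain
\begin{equation}\label{stay}
\bQ(D\ge0\text{ on }[0,1])\le CD_0\qquad\text{for every }D_0\ge0,
\end{equation}
the case $D_0\ge1$ being trivial. Apply \eqref{stay}, conditionally on $\F_\vartheta$, to $D_s=(M_\vartheta-\xi_{\vartheta+s(T-\vartheta)})/\sqrt{T-\vartheta}$.

(ii) The claim is trivial for $h>\sqrt{T-t}$. Since $dM$ is carried by $\{Y=0\}$,
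$$d(h^2e^{-Y/h})=-h\,dM+he^{-Y/h}d\xi+\tfrac12\sigma^2e^{-Y/h}dt.$$
So the conditional expectation is at most $C(h^2+h\sqrt{T-t})$, which settles the other case.

(iii) Write $O=O_{t,h}$ and condition first on $\F_{t+h}$. By (i) and \eqref{path}, the probability is at most
$$C(T-t-h)^{-1/2}\,\bE^\bQ\big[O\one_{O\ge Y_t\vee a\sqrt h}\big|\F_t\big].$$
The integrand is at most $\sqrt h\exp(3O/\sqrt h-a-Y_t/\sqrt h)$, and \eqref{osc} concludes.

(iv) Let $v=u+s\le T$. Let $B^\bQ$ be the $\bQ$-Brownian motion and $b$ a bound on the drift of $\xi$. The process
$$R_t:=\sigma(B^\bQ_{v-t}-B^\bQ_v)-bt,\qquad 0\le t\le s,$$
is a Brownian motion with constant coefficients, independent of $\F_u$, and $R_t\le\xi_{v-t}-\xi_v$. Thus $Y_v\le y$ implies $\max R\le y$ and $R_s\le y-Y_u$. Therefore
$$\bQ(Y_v\le y|\F_u)\le e^{(y-Y_u)/\sqrt s}\,\bE^\bQ\big[e^{-R_s/\sqrt s}\one_{\max R\le y}\big]\le C\frac y{\sqrt s}\,e^{(y-Y_u)/\sqrt s}.$$
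For the last step, the weight $e^{-R_s/\sqrt s}$ has bounded mean and adds the drift $-\sigma^2/\sqrt s$. This drift is bounded after rescaling time to $[0,1]$, so \eqref{stay} applies. In particular $\bQ(\rho=T|\F_u)=0$. For $h\le s/4$ we get
$$\bE^\bQ[e^{-Y_v/\sqrt h}|\F_u]=\int_0^\infty e^{-a}\bQ(Y_v\le a\sqrt h|\F_u)\,da\le C\sqrt{h/s}\;e^{-Y_u/\sqrt s}.$$
If also $v+h<T$, then (iii) yields
$$\bQ(v<\rho\le v+h|\F_u)\le Ch\,e^{-Y_u/\sqrt s}\big/\sqrt{s(T-v-h)}.$$
This holds a.s.\ for all such rational $v,h$, which proves (iv).
\end{proof}

\subsection{Upper bounds}

The investor can gamble before $\tau$ in order to be rich when the information arrives. The next lemma bounds the gain from doing so.

\begin{Lemma}\label{carleson}
Let $0<\delta\le T$ and $A>0$. Let $K$ be $\ff$-adapted, c\`adl\`ag and non-decreasing, null at $0$ and constant after $T$. Assume that $K_{t+\delta}-K_t\le A$ for all $t$ and that, for $\bQ\in\cQ$ and $t\le T-4\delta$,
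\begin{equation}\label{block}
\bE^\bQ[K_{t+2\delta}-K_{t+\delta}|\F_t]\le A\Big(\sqrt{\frac\delta{T-t}}\;e^{-Y_t/\sqrt\delta}\Big)^{1-p}.
\end{equation}
Then
\begin{equation}\label{potential}
\bE^\bQ[K_T-K_t|\F_t]\le CA\Big(1+\Big(\frac{T-t}\delta\Big)^{p/2}\Big).
\end{equation}
Moreover $\|K_T\|_{L^n}\le C_nA\delta^{-p/2}$ for all $n\ge1$, and $\bE\int_0^TX_t^pdK_t\le CA\delta^{-p/2}$ for every $\ff$-strategy with $X_0=1$.
\end{Lemma}
\begin{proof}
The intervals $(t,t+2\delta]$ and $(T-3\delta,T]$ carry a mass at most $5A$. By Fubini's theorem,
$$K_T-K_t\le5A+\frac1\delta\int_t^{t\vee(T-4\delta)}(K_{u+2\delta}-K_{u+\delta})\,du.$$
By \eqref{block} and Lemma \ref{est}(ii), the range $2^{-i-1}\le(T-u)/(T-t)\le2^{-i}$ contributes at most $CA(2^{-i}(T-t)/\delta)^{p/2}$ to the conditional expectation. Summing over $i\ge0$ gives \eqref{potential}.

By right-continuity, and since the jumps of $K$ are at most $A$, we have $\bE[K_T-K_{\vartheta-}|\F_\vartheta]\le CA\delta^{-p/2}$ for all stopping times $\vartheta\le T$. The moment bounds are then the energy inequalities \cite[Chapter VI]{DM}. Finally, with $\vartheta_a:=\inf\{t:X^p_t\ge a\}$,
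$$\bE\int_0^TX_t^pdK_t\le\int_0^\infty\bE\big[\one_{\vartheta_a\le T}(K_T-K_{\vartheta_a-})\big]da\le CA\delta^{-p/2}\,\bE\big[\sup_tX_t^p\big],$$
and Lemma \ref{Fstrat}(i) applies.
\end{proof}

For $\delta>0$, let $T_1<T_2<\dots$ be the successive times $t\le T$ at which $t-g_t=\delta$, with $T_n=\infty$ once they are exhausted. They are $\ff$-stopping times, at least $\delta$ apart.

\begin{Proposition}\label{upper}
\begin{enumerate}[(a)]
\item If $\eps=\delta>0$ is constant, then $\Psi\le C(\delta\wedge T)^{-p/2}$.
\item If $\eps$ is uniform on $[-\delta,0)$, then $\Psi\le C(\delta\wedge T)^{-p/2}$.
\item If $\sigma$ is constant, $\delta\le T$, and $\eps$ has a density $f$ carried by $[-\delta,-\delta/2]$, then $\Psi\le C\delta^{p/2}\|f\|_{L^m}$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Take a bounded strategy, decomposed as in \eqref{split}. Let $X^0$ be the wealth of the $\ff$-strategy $(\pi^0,\kappa^0)$ with rate $r^0$. The utility obtained before $\tau$, on $\{\tau>T\}$, or on $\{\tau=0\}$ is dominated in each case by that of an $\ff$-strategy. Its mean is at most $C$, by Lemma \ref{Fstrat}(ii) with $\alpha=1$. It remains to bound
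$$\mathcal U:=\bE\Big[\one_{0<\tau\le T}\Big(\int_\tau^Tc_t^pdt+X_T^p\Big)\Big].$$

{\bf Step 1.} \textit{Constant delay.} We may assume $\delta\le T$. The event $\{\tau\le T\}$ is the disjoint union of the events $\{\rho\le T_n\le T\}$, on which $\tau=T_n$. On the $n$-th event, the strategy and the rate coincide with the $\ff$-predictable ones that switch at $T_n$. Lemmas \ref{Fstrat}(ii) and \ref{est}(i) give $\mathcal U\le C\,\bE\int_0^T(X^0_t)^pdK_t$, where
\begin{equation}\label{Kchi}
K_t:=\sum_{T_n\le t}\chi(T_n,Y_{T_n})^{1-p}.
\end{equation}
Clearly $K_{t+\delta}-K_t\le1$. Suppose $t\le T-4\delta$ and $T_n\in(t+\delta,t+2\delta]$. Then $T-T_n\ge(T-t)/2$, and \eqref{path} gives $Y_t\vee Y_{T_n}\le O_{t,2\delta}$. By \eqref{osc}, inequality \eqref{block} holds with $A=C$. Lemma \ref{carleson} proves (a).

{\bf Step 2.} \textit{Errors with a density $f$.} The pair $(B,\rho+\eps)$ has the law $f(u-\rho)\,d\bP\,du$, which is absolutely continuous with respect to a product law. Under a product law, stochastic integrals are computed with $u$ frozen, and an absolutely continuous change of probability preserves them. Hence
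$$\mathcal U=\int_0^T\bE[f(u-\rho)U(u)]\,du,$$
where $U(u)$ is the utility obtained on $[u,T]$ by the $\ff$-strategy that switches at $u$. By Lemma \ref{Fstrat}(ii), $\mathcal U\le C\,\bE\int_0^T(X^0_u)^pk_udu$ for any progressive process $k\ge0$ such that $\bE^\bQ[f(u-\rho)^m|\F_u]\le k_u^m$ for all $\bQ\in\cQ$.

In case (b) with $\delta>T$, take $k=1/T$. In case (b) with $\delta\le T$, Lemma \ref{est}(iii) allows
$$k_u=\frac1\delta\Big(1\wedge C\sqrt{\frac\delta{T-u}}\,e^{-Y_u/\sqrt\delta}\Big)^{1-p}\ \text{ for }u\le T-2\delta,\qquad k_u=\frac1\delta\ \text{ otherwise}.$$
In case (c), Lemma \ref{est}(iv) allows
$$k_u^m=C\delta^{-1/2}e^{-Y_u/\sqrt\delta}\int_0^{T-u}\frac{f(-s)^m}{\sqrt{T-u-s}}\,ds.$$
In these last two cases, put $A:=\delta^p\|f\|_{L^m}$. Then $A\ge1$, with equality in case (b). The integral of $k^m$ over an interval of length $\delta$ is at most $C\|f\|_{L^m}^m$. So the integral of $k$ over it is at most $CA$. Also, for $u\le T-2\delta$,
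$$k_u\le\frac{CA}\delta\Big(\sqrt{\frac\delta{T-u}}\;e^{-Y_u/\sqrt\delta}\Big)^{1-p}.$$
For $u\in[t,t+2\delta]$ we have $Y_u\ge Y_t-O_{t,2\delta}$. By \eqref{osc}, the process $\int_0^\cdot k_udu$ satisfies \eqref{block} with $CA$ in place of $A$. Lemma \ref{carleson} gives $\Psi\le CA\delta^{-p/2}$.
\end{proof}

\subsection{Lower bounds}

\begin{Lemma}\label{short}
For every $\G_\tau$-measurable $h>0$, defined on $\{\tau\le T\}$,
$$\Psi\ge\bE\big[(4h)^{-p};\ \tau\le T,\ M_T<\xi_\tau+h,\ Y_T\ge1\big].$$
\end{Lemma}
\begin{proof}
Hold the savings account until $\tau$, so that $X_\tau\ge1$. Then sell short $n:=X_\tau/(2S_\tau(e^h-1))$ shares, and close the position if $\xi$ reaches $\xi_\tau+h$. Since $r\ge0$, while the position is open we have
$$X_t\ge X_\tau+n(S_\tau-S_t)=X_\tau/2+n(e^hS_\tau-S_t)>0.$$
On the stated event the position is never closed, and $S_T\le e^{h-1}S_\tau$. Hence $X_T\ge(1-e^{-1})/(2(1-e^{-h}))\ge1/(4h)$.
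\end{proof}

\begin{Lemma}\label{good}
There are $a_*,p_*>0$, depending only on $p,T,C_0$, such that for $0\le\delta\le T/32$ the event
$$D_\delta:=\Big\{\frac T4\le\rho\le\frac{3T}4,\quad Y_T\ge1,\quad \max_{|t-\rho|\le\delta}(M_T-\xi_t)\le a_*\sqrt\delta\Big\}$$
has probability at least $p_*$.
\end{Lemma}
\begin{proof}
Let $\bQ$ be the Girsanov transform under which $\xi$ has drift $\lambda$ on $[0,T/2]$ and $-\lambda$ afterwards. The martingale part of $\xi$ is bounded in $L^2(\bQ)$ uniformly in $\lambda$. So $\bQ(D_0)\ge1/2$ for $\lambda$ large. The Cauchy--Schwarz inequality then gives $\bP(D_0)\ge2p_*$ for some $p_*>0$.

Let $\delta>0$. On $D_0\setminus D_\delta$, every $t\in[\rho-2\delta,\rho-\delta]$ satisfies $t<\rho\le t+3\delta$ and $O_{t,3\delta}\ge a_*\sqrt\delta$. By Lemma \ref{est}(iii) and (ii),
$$\delta\,\bP(D_0\setminus D_\delta)\le Ce^{-a_*/\sqrt3}\sqrt\delta\;\bE\int_0^{3T/4}e^{-Y_t/\sqrt{3\delta}}dt\le Ce^{-a_*/\sqrt3}\,\delta.$$
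It suffices to take $a_*$ large.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem \ref{th1}]
A non-decreasing density on $(-\infty,0)$ is a mixture of uniform densities on intervals $[-\delta,0)$. Thus $\Lambda$ is a mixture of such laws and of point masses at points $\delta\ge0$. For each component, $\bE[(|\eps|\wedge T)^{-p/2}]\asymp(\delta\wedge T)^{-p/2}$. The upper bound follows from Proposition \ref{upper}(a) and (b).

If $0\le\eps\le T/32$, then on $D_\eps$ we have $M_T-\xi_\tau=Y_\tau\le a_*\sqrt\eps$. Apply Lemma \ref{short} with $h=Y_\tau+\eta$ and let $\eta\downarrow0$. For any law of $\eps$, this gives
\begin{equation}\label{lowdelay}
C\Psi\ge\bE\big[\eps^{-p/2};\ 0\le\eps\le T/32\big].
\end{equation}

Next let $\eps$ be uniform on $[-\delta,0)$, with $\delta\le T/32$. By Lemma \ref{est}(iii) and (ii), for $a>0$,
$$\bP\Big(0<\tau\le\frac{3T}4,\ Y_\tau\le a\sqrt\delta\Big)=\frac1\delta\int_0^{3T/4}\bP\big(u<\rho\le u+\delta,\ Y_u\le a\sqrt\delta\big)du\le Ca.$$
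Fix $a$ such that this is at most $p_*/2$. Take $h=2a_*Y_\tau/a$, and $h=1$ if $Y_\tau=0$. The event $D_\delta\cap\{Y_\tau>a\sqrt\delta\}$ has probability at least $p_*/2$. On it, since $Y_\tau\le M_T-\xi_\tau$,
$$M_T-\xi_\tau\le a_*\sqrt\delta<h\le2a_*^2\sqrt\delta/a.$$
So the expectation in Lemma \ref{short} is at least $\delta^{-p/2}/C$. The rule defining $h$ does not involve $\delta$, so this bound can be averaged over the uniform components of $\Lambda$. Together with \eqref{lowdelay} and $\Psi\ge1$, it gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Write $\Lambda$ as a mixture of point masses on $[0,\infty)$ and of its normalized restrictions to the $I_j$. Proposition \ref{upper}(a) and (c) give the upper bound. By \eqref{lowdelay} and $\Psi\ge1$, it remains to prove that $\sum_j\delta_j^{p/2}\|\Lambda\|_j\le C\Psi$. The investor will use the drawdown to guess the scale of $\eps$, and will then bet on the date of the peak.

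{\bf Step 1.} \textit{The strategy.} Fix $j_0$. For $j\le j_0$, let $\psi_j\ge0$ be continuous, with integral $1$ and compact support in $(\delta_j/4,3\delta_j/2)$. The intervals $J_j:=(\sqrt{\delta_j/2},\sqrt{\delta_j})$ are disjoint.

The $\ff$-market with rate $r^1$ is complete, and its martingale measure belongs to $\cQ$. By Lemma \ref{est}(iv), the price at time $u\le T/8$ of the claim $\psi_j(\rho-u)$ is at most $C\delta_j^{-1/2}$. Hence one unit of wealth at time $u$ finances an $\ff$-strategy whose wealth stays above $1/2$ and ends above $\sqrt{\delta_j}\,\psi_j(\rho-u)/C$.

Let $u_i:=i\eta$, with $0<\eta\le\delta_{j_0}/16$. The investor holds the savings account until the first $u_i\ge\tau$. If $u_i\in[T/16,T/8]$ and $Y_{u_i}\in J_j$, he then follows the strategy above. We first truncate these finitely many $\ff$-strategies, so that their integrals are the same in $\ff$ and $\bG$, and then remove the truncation by Fatou's lemma. Conditioning on $\eps=-s$, we obtain
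\begin{equation}\label{grid}
C\Psi\ge\sum_{j\le j_0}\delta_j^{p/2}\int\Big(\min_{[s-\eta,s]}\psi_j\Big)^p\,\bP(E_{j,s})\;\bP(-\eps\in ds),
\end{equation}
where
$$E_{j,s}:=\bigcup_{u_i\in[T/16,T/8]}\{u_{i-1}<\rho-s\le u_i,\ Y_{u_i}\in J_j\}.$$

{\bf Step 2.} \textit{The scale is guessed with probability bounded below.} Let $\wt\bP\sim\bP$ be the probability under which $\xi/\sigma$ is a Brownian motion. Under $\wt\bP$, the variable $Y_u$ has the law of $|\xi_u|$. The joint law of the Brownian maximum and of its time gives, for $v>u$,
$$\wt\bP(\rho\in dv|\F_u)=\frac{\exp\big(-Y_u^2/(2\sigma^2(v-u))\big)}{\pi\sqrt{(v-u)(T-v)}}\,dv.$$
Let $s\in(\delta_j/4,3\delta_j/2)$. Each of the disjoint events in $E_{j,s}$ has $\wt\bP$-probability at least $C^{-1}\delta_j^{1/2}\cdot\eta\,\delta_j^{-1/2}$. There are at least $T/(32\eta)$ of them. Thus $\wt\bP(E_{j,s})\ge1/C$, and $\bP(E_{j,s})\ge1/C$ by the Cauchy--Schwarz inequality.

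{\bf Step 3.} \textit{Duality.} Letting $\eta\to0$ in \eqref{grid} gives
$$C\Psi\ge\sum_{j\le j_0}\delta_j^{p/2}\,\bE[\psi_j(-\eps)^p].$$
Here $\psi_j^p$ is any non-negative continuous function with compact support in $(\delta_j/4,3\delta_j/2)$ and norm $1$ in $L^{1/p}$. This interval contains $-I_j$, and $m$ is the exponent conjugate to $1/p$. By the Riesz representation theorem, the supremum of $\bE[\psi_j(-\eps)^p]$ is at least $\|\Lambda\|_j$, also when $\|\Lambda\|_j=\infty$. Let $j_0\to\infty$.
\end{proof}

\begin{Remark}
Making the error depend on the market cannot reduce the order $\delta^{-p/2}$. Let $\tau$ be any random time with $|\tau-\rho|\le\delta\le T/32$. By Lemma \ref{good}, the short sale of Lemma \ref{short} with $h=2a_*\sqrt\delta$ gives $\bE[X_T^p]\ge\delta^{-p/2}/C$. It uses at most two trades, so it makes sense without any semimartingale property.
\end{Remark}

\section{Dual BSDE and optimal strategy}\label{dual}

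In this section we strengthen the hypotheses as follows.
\begin{itemize}
\item[{\bf (H4)}] $\nu,\sigma,r^0,r^1$ are constants, and $\eps>0$.
\end{itemize}
For $i=0,1$, set $\theta^i:=(\nu-r^i)/\sigma$, $H^i_t:=e^{-r^it}\E(-\theta^iB)_t$, and
$$a_i:=-qr^i+\tfrac12q(q-1)|\theta^i|^2,\qquad b_i:=\nu-\tfrac12\sigma^2-q\sigma\theta^i.$$
Then $e^{-a_it}(H^i_t)^q$ is the density process of a probability $\bP^i\in\cQ$, under which $\xi$ has drift $b_i$. We write $\bE^i$ for its expectation.

\subsection{The problem after the change of regime}

Let $z(t,y):=\bP(M_{T-t}<y)$. Under $\bP^1$, the process $Y$ killed at $0$ has the transition density
$$\mathsf p_s(y,x)=\frac{1-e^{-2xy/(\sigma^2s)}}{\sigma\sqrt{2\pi s}}\exp\Big(-\frac{(x-y+b_1s)^2}{2\sigma^2s}\Big).$$
Define $\Phi^1(T,y):=1$ and, for $t<T$,
\begin{equation}\label{Phi1}
\Phi^1(t,y):=\int_0^{T-t}\!\!\int_0^\infty e^{a_1s}z(t+s,x)^m\mathsf p_s(y,x)\,dx\,ds+e^{a_1(T-t)}\int_0^\infty\mathsf p_{T-t}(y,x)\,dx.
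\end{equation}
This function is positive and smooth on $[0,T]\times(0,\infty)$, where it solves
\begin{equation}\label{pde}
\partial_t\Phi^1+\tfrac12\sigma^2\partial_{yy}\Phi^1-b_1\partial_y\Phi^1+a_1\Phi^1+z^m=0.
\end{equation}
With the times $T_n$ associated to $\delta$, put
$$K^\delta_t:=\sum_{T_n\le t}\Phi^1(T_n,Y_{T_n})^{1-p},\qquad K^\Lambda_t:=\int K^\delta_t\,\Lambda(d\delta).$$
By \eqref{stay}, $\int\mathsf p_s(y,x)dx\le Cy/\sqrt s$, so that $\Phi^1\le C\chi$. Comparison with \eqref{Kchi} shows that Lemma \ref{carleson} applies to $K^\delta$ with $A=C$ when $\delta\le T$. For $\delta>T$ we have $K^\delta=0$. Finally, let
$$Z^\Lambda_t:=\bP(\tau>t|\F_t)=1-z(t,Y_t)\,\Lambda\big((0,t-g_t]\big).$$
For an $\ff$-strategy with rate $r^0$ and $X_0=1$, we write
$$\mathcal J(Z,K;\pi,\kappa):=\bE\Big[\int_0^TZ_tc_t^pdt+Z_TX_T^p+\int_0^TX_t^pdK_t\Big].$$
By truncation, its supremum is the same over all $\ff$-strategies and over bounded ones.

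\begin{Proposition}\label{reduce}
We have $\Psi=\sup\mathcal J(Z^\Lambda,K^\Lambda;\pi,\kappa)$. An $\ff$-strategy $(\pi,\kappa)$ used until $\tau$ yields the expected utility $\mathcal J(Z^\Lambda,K^\Lambda;\pi,\kappa)$ if it is continued on $(\tau,T]$ by
\begin{equation}\label{after}
\pi_t^*=\frac{m\theta^1}\sigma-\frac{\partial_y\Phi^1}{\Phi^1}(t,Y_t),\qquad\kappa_t^*=\frac{z^m}{\Phi^1}(t,Y_t).
\end{equation}
\end{Proposition}
\begin{proof}
By Lemma \ref{semi} and \cite[Proposition 2.1]{Je}, an $\ff$-integrand has the same integral in $\bG$. The first two terms of $\mathcal J$ are the utility obtained before $\tau$.

For the rest, take a bounded strategy and condition on $\eps=\delta$. On $\{T_n\le T\}$, set $\alpha_t:=\bP(\rho\le T_n|\F_t)$ for $t\ge T_n$. Then $\alpha_t=z(t,Y_t)$ until $Y$ returns to $0$, and $\alpha_t=0$ afterwards. With $H=H^1/H^1_{T_n}$, the Markov property gives
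\begin{equation}\label{markov}
\bE\Big[\int_{T_n}^T\alpha_t^mH_t^qdt+\alpha_T^mH_T^q\Big|\F_{T_n}\Big]=\Phi^1(T_n,Y_{T_n}).
\end{equation}
By \eqref{holder}, the conditional mean of the utility obtained after $\tau$ on $\{\tau=T_n\}$ is at most $(X^0_{T_n})^p\,\Phi^1(T_n,Y_{T_n})^{1-p}$. Summing over $n$ and integrating in $\delta$ proves $\Psi\le\sup\mathcal J$.

Since $Y>0$ on $[\tau,T]$, the feedback \eqref{after} has bounded paths and is admissible. It\^o's formula and \eqref{pde} show that its wealth is
$$X_t=X_\tau\,(H^1_t/H^1_\tau)^{-m}\,\Phi^1(t,Y_t)/\Phi^1(\tau,Y_\tau).$$
As $mp=m-1=-q$, formula \eqref{markov} shows that this wealth attains the preceding bound for every $\delta$ and $n$.
\end{proof}

\subsection{The problem before the change of regime}

The counterpart of the pre-change BSDE of \cite{IJLN} is
\begin{equation}\label{bsde}
\left\{\begin{array}{rcl}
-d\Phi_t&=&\big(a_0\Phi_t-q\theta^0\wh\varphi_t+Z_t^m\big)dt+m\,\Phi_t^p\,dK_t-\wh\varphi_tdB_t,\\
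\Phi_T&=&Z_T^m.
\end{array}\right.
\end{equation}
A solution is an $\ff$-predictable pair such that $\Phi$ is continuous, bounded and non-negative, and $\int_0^T\wh\varphi_t^2dt<\infty$. The measure $dK$ may be singular, and the terminal value may vanish.

\begin{Theorem}\label{th3}
Assume (H4), that $\Lambda$ has no atom, and that $\bE[\eps^{-p/2}]<\infty$. Then the BSDE \eqref{bsde} with $(Z,K)=(Z^\Lambda,K^\Lambda)$ has a unique solution, and $V(x)=x^p\Phi_0^{1-p}/p$. An optimal strategy is given before $\tau$ by
\begin{equation}\label{before}
\pi_t^*=\frac1\sigma\Big(m\theta^0+\frac{\wh\varphi_t}{\Phi_t}\Big),\qquad\kappa^*_t=\frac{Z_t^m}{\Phi_t},
\end{equation}
and after $\tau$ by \eqref{after}.
\end{Theorem}

We first prove a verification result, which will also serve for short delays.

\begin{Proposition}\label{verif}
Let $Z$ and $K$ be continuous and $\ff$-adapted, with $0\le Z\le1$ and $K$ non-decreasing. Let $(\Phi,\wh\varphi)$ solve \eqref{bsde}, with $\Phi>0$ on $[0,T)$. Then
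$$\sup\mathcal J(Z,K;\pi,\kappa)=\Phi_0^{1-p}=\mathcal J(Z,K;\pi^*,\kappa^*),$$
where $(\pi^*,\kappa^*)$ is given by \eqref{before} on $[0,T)$, and $Z_TX_T^p:=0$ on $\{Z_T=0\}$.
\end{Proposition}
\begin{proof}
Let $J_t:=\int_0^tZ_sc_s^pds+\int_0^tX_s^pdK_s+X_t^p\Phi_t^{1-p}$. In It\^o's formula on $[0,T)$ the terms in $dK$ cancel, and the drift of $J$ is
$$-\frac{p(1-p)}2X^p\Phi^{1-p}\Big(\sigma\pi-m\theta^0-\frac{\wh\varphi}\Phi\Big)^2+X^p\Big(Z\kappa^p-p\kappa\Phi^{1-p}-(1-p)Z^m\Phi^{-p}\Big).$$
The second bracket is non-positive by Young's inequality, and both terms vanish for \eqref{before}. Thus $J$ is a non-negative local supermartingale, and Fatou's lemma gives $\mathcal J\le\Phi_0^{1-p}$.

Let $\vartheta_n:=\inf\{t:\Phi_t\le1/n\}\wedge T$. The feedback \eqref{before}, replaced by $0$ after $\vartheta_n$, is an $\ff$-strategy. So the wealth of the feedback satisfies $\bE[\sup_{t<T}X_t^p]<\infty$, by Lemma \ref{Fstrat}(i). Localization gives $\bE[J_{\vartheta_n}]=\Phi_0^{1-p}$, by monotone convergence for the integrals and dominated convergence for the last term.

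On $\{Z_T>0\}$ we have $\vartheta_n=T$ for large $n$. On $\{Z_T=0\}$ we have $\vartheta_n\uparrow T$ and $\Phi_{\vartheta_n}\to0$. The same convergence theorems give $\mathcal J(Z,K;\pi^*,\kappa^*)=\Phi_0^{1-p}$. By Fatou's lemma, the stopped strategies form a maximizing sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
By \eqref{potential} and the moment assumption, $\bE^0[K_T-K_t|\F_t]$ is bounded. The jump of $K$ at $t$ is a multiple of $\Lambda(\{t-g_t\})=0$. So $K$ is continuous, and so is $Z$. For bounded predictable $\Phi\ge0$, let
$$(\mathcal T\Phi)_t:=\bE^0\Big[\int_t^Te^{a_0(s-t)}\big(Z_s^mds+m\Phi_s^pdK_s\big)+e^{a_0(T-t)}Z_T^m\Big|\F_t\Big].$$
By martingale representation, the solutions of \eqref{bsde} correspond to the bounded fixed points of $\mathcal T$.

The map $\mathcal T$ is monotone, and $\|\mathcal T\Phi\|_\infty\le C_\Lambda(1+\|\Phi\|_\infty^p)$. Its iterates, started from a large constant, therefore decrease. By dominated convergence and Doob's inequality, their limit is a fixed point. Since $Z>0$ on $[0,T)$, every fixed point is positive on $[0,T)$. The proof of Proposition \ref{verif}, started at time $t$, identifies $\Phi_t^{1-p}$ as the conditional value of the problem. This gives uniqueness.

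Finally, $\bP(\tau=T)=0$, and $Z_T>0$ a.s.\ on $\{\tau>T\}$. Hence a.s.\ $\vartheta_n\ge\tau\wedge T$ for large $n$, and \eqref{before} is admissible up to $\tau\wedge T$. Propositions \ref{reduce} and \ref{verif} give the value and the optimality.
\end{proof}

\begin{Remark}
If $\bP(\tau<T)>0$, the drift of $B$ in $\bG$ is not bounded. Otherwise $B$ would be a $\bG$-Brownian motion under an equivalent probability, and $Y$ would return to $0$ after $\tau$ with positive probability. So Theorem \ref{th3} is outside the scope of the extension described at the end of \cite{IJLN}.
\end{Remark}

\subsection{Short delays}

As $y\downarrow0$, the function $\mathsf p_s(y,\cdot)/y$ converges in $L^1(dx)$, locally uniformly in $s>0$, to
$$\mathsf n_s(x):=\frac{2x}{\sigma^3\sqrt{2\pi s^3}}\exp\Big(-\frac{(x+b_1s)^2}{2\sigma^2s}\Big),$$
and its $L^1$ norm is at most $C/\sqrt s$. Let $w(t)$ be the right-hand side of \eqref{Phi1} with $\mathsf n_s(x)$ in place of $\mathsf p_s(y,x)$. It follows that $w$ is continuous on $[0,T)$, that $w(t)\asymp(T-t)^{-1/2}$, and that
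\begin{equation}\label{slope}
\Phi^1(t,y)/y\to w(t)\quad\text{as }y\downarrow0,\text{ locally uniformly in }t\in[0,T).
\end{equation}
Put
$$\ell(s):=\frac d{ds}\bE^0[M_s]=\frac{\bE^0[\xi_s^+]}s\asymp s^{-1/2},\qquad\gamma:=\frac{2^{1-p/2}\,\Gamma\big(\frac{3-p}2\big)}{\sigma^p\sqrt\pi}.$$

\begin{Theorem}\label{th4}
Assume (H4). The Volterra equation
\begin{equation}\label{volterra}
G(t)=m\int_t^Te^{a_0(s-t)}\,\ell(s-t)\,w(s)^{1-p}\,G(s)^p\,ds
\end{equation}
has a unique solution among the continuous functions on $[0,T)$ that lie between two positive multiples of $(T-t)^{mp/2}$. Along any sequence of laws on $(0,\infty)$ for which $\bE[\eps^{-p/2}]$ is finite and tends to infinity,
$$V(x)\sim\frac{x^p}p\;\gamma\,G(0)^{1-p}\;\bE[\eps^{-p/2}].$$
\end{Theorem}
\begin{proof}
{\bf Step 1.} \textit{The limit problem.} The integral
$$\int_t^T(s-t)^{-1/2}(T-s)^{-(1-p)/2+mp^2/2}ds$$
is a constant multiple of $(T-t)^{mp/2}$. So the right-hand side of \eqref{volterra} maps the stated class into itself. This map is monotone and homogeneous of degree $p$. It is therefore a contraction of ratio $p$ for the complete metric $\sup|\ln G_1-\ln G_2|$, as in Thompson \cite{Th}. This gives existence and uniqueness.

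Let $\bar K_t:=\int_0^tw(s)^{1-p}dM_s$ and
$$\Phi_t:=m\,\bE^0\Big[\int_t^Te^{a_0(s-t)}G(s)^pd\bar K_s\Big|\F_t\Big].$$
Given $Y_t=y$, the process $M_{t+\cdot}-M_t$ has the law of $(M-y)^+$. Hence $\Phi_t=F(t,Y_t)$ for a continuous function $F$ such that $0<F(t,y)\le F(t,0)=G(t)$ for $t<T$. Since $d\bar K$ is carried by $\{Y=0\}$, we have $G^pd\bar K=\Phi^pd\bar K$. Thus $\Phi$ solves \eqref{bsde} with $(Z,K)=(0,\bar K)$, and Proposition \ref{verif} gives
\begin{equation}\label{limit}
\sup\bE\int_0^TX_t^pd\bar K_t=G(0)^{1-p}.
\end{equation}

{\bf Step 2.} \textit{Convergence of the increasing processes.} Let $\Delta^\delta:=\delta^{p/2}K^\delta-\gamma\bar K$. We show that $\sup_t|\Delta_t^\delta|\to0$ in every $L^n$ as $\delta\to0$.

Convergence in probability can be checked under $\wt\bP$, with $\xi/\sigma$ extended to a Brownian motion on $[0,\infty)$. The excursions $(e_l)$ of $Y$, indexed by the level $l$ of $M$, then form a Poisson point process. Its entrance law is $\mathsf n_s(x)dx$ with $b_1$ replaced by $0$ \cite[Chapter XII]{RY}. Hence
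$$A^\delta(l):=\delta^{p/2}\sum_{l'\le l}e_{l'}(\delta)^{1-p}$$
has mean $\gamma l$ and variance at most $Cl\sqrt\delta$. By monotonicity, $A^\delta(l)\to\gamma l$ locally uniformly in probability.

The sum $\delta^{p/2}\sum_{T_n\le t}Y_{T_n}^{1-p}$ lies between $A^\delta(M_t-)$ and $A^\delta(M_t)$. So it converges to $\gamma M_t$, uniformly in probability. Moreover $\max_nY_{T_n}\to0$, by uniform continuity of $Y$. With \eqref{slope} and the continuity of $w$, this proves that $\Delta^\delta\to0$ uniformly in probability on $[0,t]$, for each $t<T$.

By \eqref{potential}, $\delta^{p/2}\bE[K_T^\delta-K^\delta_t]\le C(\delta^{p/2}+(T-t)^{p/2})$. By Lemma \ref{carleson}, $\delta^{p/2}K^\delta_T$ is bounded in every $L^n$. Fatou's lemma transfers these bounds to $\bar K$, and the claim follows.

{\bf Step 3.} \textit{Uniformity in the strategy.} Fix $k\in(1,1/p)$, with conjugate exponent $k'$, and take a bounded $\ff$-strategy. By Lemma \ref{Fstrat}(i), $\wt X_t:=e^{-Ct}X_t^p$ is a supermartingale, with Doob--Meyer decomposition $1+N-D$, and $\|\sup\wt X\|_{L^k}\le C$. Garsia's inequality \cite[Chapter VI]{DM} gives $\|D_T\|_{L^k}\le k\|\sup\wt X\|_{L^k}$.

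Let $\wt\Delta_t:=\int_0^te^{Cs}d\Delta^\delta_s$. Since the strategy is bounded, $\int\wt\Delta_-dN$ is a martingale. Integration by parts gives
$$\Big|\bE\int_0^TX_t^pd\Delta_t^\delta\Big|=\Big|\bE\Big[\wt X_T\wt\Delta_T+\int_0^T\wt\Delta_tdD_t\Big]\Big|\le C\big\|\sup_t|\Delta_t^\delta|\big\|_{L^{k'}}=:\eta(\delta).$$
The function $\eta$ does not depend on the strategy. It is bounded on $(0,T]$ and tends to $0$ at $0$.

The first two terms of $\mathcal J$ lie in $[0,C]$. Integrating the last estimate against $\delta^{-p/2}\Lambda(d\delta)$, and using Proposition \ref{reduce} and \eqref{limit}, we obtain
$$\big|\Psi-\gamma G(0)^{1-p}\,\bE[\eps^{-p/2}]\big|\le C+\bE\big[\eta(\eps)\eps^{-p/2};\ \eps\le T\big].$$
For each $\delta'\in(0,T]$, the right-hand side is at most $C(\delta')^{-p/2}+\sup_{\delta\le\delta'}\eta(\delta)\,\bE[\eps^{-p/2}]$. It is therefore $o(\bE[\eps^{-p/2}])$.
\end{proof}

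\begin{Remark}
Suppose that the delay has a Gamma law with shape $a$ and rate $\lambda$. By Theorem \ref{th1}, the value is finite if and only if $p<2a$. In that case $\bE[\eps^{-p/2}]=\lambda^{p/2}\Gamma(a-p/2)/\Gamma(a)$. Under (H4), Theorem \ref{th4} thus gives the exact growth of the value both as $\lambda\to\infty$ and as $a\downarrow p/2$. In the constant, the new rate enters only through $w$, and the old rate only through $a_0$ and $\ell$.
\end{Remark}

\section{Conclusion}

When the interest rate reacts to the peak of the stock price with an independent delay, a single negative moment of the delay determines the size of the value, for all coefficients satisfying (H1) and (H3). When the change may come before the peak, the regularity of the law matters as well. Theorem \ref{th2} measures this exactly for a Black--Scholes stock.

Two questions remain open. Constant volatility is used in Lemma \ref{est}(iv), and we do not know whether Theorem \ref{th2} holds for a random volatility. Also, we have constructed the optimal strategy only for constant coefficients and atomless positive delays.

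\end{document}
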